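# A sharp criterion for inaction under strong jump ambiguity in the control of a bounded population

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a manager who loses all confidence in the jump intensities of a bounded population model should stop intervening. We study the Hamilton-Jacobi-Bellman-Isaacs equation of Yoshioka and Tsujimura as both jump ambiguity parameters diverge, with all other data fixed. The answer is decided by the attractor of the affine jump maps. If the disutility attains its maximum on the attractor, the long-run cost tends to that maximum, and an intervention with at least linear cost is abandoned, for each horizon, at a finite level of aversion. Otherwise the limit is strictly smaller, and a sufficiently cheap linear intervention stays in use on long horizons. The first case holds for every disutility exactly when the smallest downward and upward jump fractions sum to at most one. We identify the limiting cost in both cases. For equal parameters $\psi$, Lipschitz jump densities, and a unique quadratic interior maximum reached with positive density from the attractor, the error is asymptotic to a multiple of $(\ln\psi/\psi)^{2/5}$, which we determine.

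**AMS Classification**

93E20: Optimal stochastic control

49L25: Viscosity solutions

35K65: Degenerate parabolic equations

28A80: Fractals

## 1. Introduction

A population limited by a carrying capacity is exposed to small fluctuations and to sudden losses and arrivals. The frequency of the sudden events is hard to estimate. Multiplier robust control [1] lets an opponent, nature, distort this frequency at an entropic price, which falls as the manager becomes more averse to ambiguity.

Yoshioka and Tsujimura [2] formulated such a problem for a logistic-type diffusion with downward and upward affine jumps. They proved uniqueness for its Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. In their computations, made for one disutility $f$, increasing the aversion drives the long-run cost toward $\max f$ and eventually removes the intervention.

Several related ergodic problems have been studied. Cohen et al. [3] found the limits of the optimal harvesting threshold and yield at both extremes of ambiguity, for a diffusion whose drift is distorted. Yoshioka et al. [4] computed a sediment management problem with an ambiguous intensity. Azze et al. [5] treated singular control with drift and intensity distortions confined to bounded ranges. To our knowledge, the limit of unbounded aversion to intensity ambiguity has not been determined for models of this kind.

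In this limit nature can trigger or suppress jumps for free, but it cannot choose their sizes. Is that enough to make management pointless? The objective of this paper is to answer this question. Let $\Gamma$ be the attractor of the jump maps.

- If $f$ attains its maximum on $\Gamma$, both observations of [2] hold, provided the control cost is at least linear. If not, the cost stays away from $\max f$ and cheap linear intervention survives on long horizons (**Theorem 2**). With positive migration and immigration rates, the conclusions are uniform in the horizon.
- The limits of long horizon and strong aversion commute (**Theorem 1**). Their value is given by finitely many obstacle problems. When $f$ is unimodal with its peak in the central gap of $\Gamma$, it is a Gittins-type index at an end of that gap (**Theorem 3**).
- For equal aversion parameters, Lipschitz jump densities and a unique, reachable, interior peak of power type, we obtain the exact leading term of the error (**Theorem 4**).

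Several ideas come from earlier work. Convergence of a penalized jump constraint to a minimal supersolution is known from Kharroubi et al. [6], and the first assertion of Theorem 1 is a version of that principle. The attractor is that of Hutchinson [7]. The index is modeled on the Gittins index of a diffusion [8] and its restart formulation [9]. The local corrector in Theorem 4 is of the type used for small fixed transaction costs [10]. There a quadratic loss gives the exponent $1/2$. The exponent $2/5$ arises here because nature must repeat its jumps until one lands near the peak.

Section 2 states the model. Section 3 contains the results, their proofs and two examples. Section 4 concludes.

## 2. Mathematical model

### 2.1 Mathematical setting

The population $X_t$ takes values in $\Omega=[0,1]$. Between jumps it follows

$$\mathrm dX_t=a(X_t)\big((r(q_t)+\sigma\lambda_t)\,\mathrm dt+\sigma\,\mathrm dB_t\big)+b(X_t)\,\mathrm dt,\qquad b(x)=\gamma_1(1-x)-\gamma_0x .$$

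Jumps of type $i=1,2$ occur at rate $\nu_i\theta^{(i)}_t$ and send $x$ to

$$S_{1,z}(x)=(1-z)x,\qquad S_{2,z}(x)=z+(1-z)x,$$

respectively, where $z$ has law $g_i$. The manager chooses $q\in Q=[0,q_{\max}]$. Nature chooses $|\lambda|\le\lambda_{\max}$ and $\theta^{(i)}\ge0$. The running cost is

$$f(X)+h(q)-\frac{\lambda^2}{2\psi_0}-\sum_{i=1}^2\frac{\nu_i}{\psi_i}\big(\theta^{(i)}\ln\theta^{(i)}+1-\theta^{(i)}\big).$$

***Assumption 1***

*The functions $a,f,r,h$ are Lipschitz, with $a(0)=a(1)=0$, $a>0$ in $(0,1)$, $f\ge0$ and $\min h=0$. The constants $\sigma,\nu_i,\psi_0$ are positive, and $\gamma_0,\gamma_1,q_{\max},\lambda_{\max}$ are finite and non-negative. Each $g_i$ is a probability measure with compact support $Z_i\subset(0,1)$.*

This is assumed throughout. It covers the setting of [2], since $\min h=0$ is a normalization. We write $f_{\max}=\max f$ and $L_f=\operatorname{Lip}f$. We take $\psi=(\psi_1,\psi_2)\in[1,\infty)^2$, and $\psi\to\infty$ means $\min(\psi_1,\psi_2)\to\infty$.

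### 2.2 HJBI equation

Set $A=\sigma^2a^2/2$ and

$$G(p)=\min_{q\in Q}\{r(q)p+h(q)\}+\max_{|\lambda|\le\lambda_{\max}}\Big\{\sigma\lambda p-\frac{\lambda^2}{2\psi_0}\Big\},$$

$$F[w]=Aw''+bw'+G(aw')+f,\qquad P_iw(x)=\int w(S_{i,z}x)\,g_i(\mathrm dz),\qquad N_i(s)=\frac{\nu_i}{\psi_i}\big(e^{\psi_is}-1\big).$$

Then $G(0)=0$, and $G$ is Lipschitz with constant $L=\max|r|+\sigma\lambda_{\max}$. The function $N_i(s)$ is non-decreasing in $s$ and in $\psi_i$, and $N_i(s)\ge\max\{\nu_is,-\nu_i/\psi_i\}$.

With $t$ denoting the remaining time, the HJBI equation, (15)–(17) of [2], is

$$u_t=F[u]+\sum_{i=1}^2N_i(P_iu-u).\tag{1}$$

Let $u_\psi$ be its solution with $u_\psi(0,\cdot)=0$. The optimal feedback, defined almost everywhere, is

$$q^*(t,x)\in\operatorname*{arg\,min}_{q\in Q}\{r(q)a(x)\partial_xu_\psi(t,x)+h(q)\}.\tag{2}$$

Differential inequalities are meant in the viscosity sense [11], at $t>0$ and $0<x<1$, for functions continuous up to the boundary. Thus $V_t\ge F[V]$ and $F[w]\le c$ are tested from below. Nonlocal terms act on the function itself. As usual, a parabolic inequality may also be tested at the final time of an interval.

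***Remark 1***

As in [2], the upper bound on $\theta^{(i)}$ is taken to be inactive. All our statements concern (1) and (2). The dynamic programming principle, assumed in [2] to link them to the game, is neither used nor proved here.

### 2.3 Attractor of the jumps

Set $z_i=\min Z_i$ and $\rho=1-\min(z_1,z_2)<1$. Every jump map is a $\rho$-contraction. Define decreasing compact sets and their limit by

$$R_0=\Omega,\qquad R_{n+1}=\bigcup_{i=1,2}\ \bigcup_{z\in Z_i}S_{i,z}(R_n),\qquad\Gamma=\bigcap_nR_n .$$

The set $\Gamma$ is the union of its images under the jump maps. It contains the fixed points $0$ and $1$, and both are limits of points of $\Gamma\cap(0,1)$.

Each $R_n$ is a union of intervals of length at most $\rho^n$ with endpoints in $\Gamma$, namely the images of $\Omega$ under $n$ jumps. A non-empty closed set invariant under all jump maps meets each of these intervals, so it contains $\Gamma$. The distance $d(x)=\operatorname{dist}(x,\Gamma)$ satisfies

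$$d(S_{i,z}x)\le d(x),\qquad z\in Z_i.\tag{3}$$

We call the components of $\Omega\setminus\Gamma$ *gaps*. Their closures lie in $(0,1)$. Since $R_1=[0,1-z_1]\cup[z_2,1]$,

$$\Gamma=\Omega\iff z_1+z_2\le1.\tag{4}$$

When $z_1+z_2>1$, the *central gap* is $(\xi_1,\xi_2)=(1-z_1,z_2)$. For example, $Z_1=Z_2=\{2/3\}$ gives the middle-third Cantor set, while $Z_1=Z_2=[2/3,5/6]$ gives $\Gamma=R_1=[0,1/3]\cup[2/3,1]$.

## 3. Mathematical analysis and examples

### 3.1 Key lemmas

The first lemma collects standard facts.

***Lemma 1***

*The viscosity inequalities also hold at $x=0,1$, for test functions touching relative to $\Omega$. Comparison holds for (1). The solution $u_\psi$ exists, is non-decreasing in $\psi_1$ and $\psi_2$, and satisfies*

$$0\le u_\psi(t+s,x)-u_\psi(t,x)\le f_{\max}s\qquad(s,t\ge0).\tag{5}$$

**(Proof of Lemma 1)**

The function $\ell=-\ln(x(1-x))$ satisfies $A\ell''+b\ell'+La|\ell'|\le C$. Perturbing a test function by $\pm\varepsilon\ell$ moves a strict boundary contact into the interior, with an error of at most $C\varepsilon$. This proves the first assertion.

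Comparison is Corollary 1 of [2]. Its proof by doubling of variables applies to any ordered continuous initial data and any $g_i$. The only nonlocal property it uses is that $P_iu-u\le P_iv-v$ at a spatial maximum of $u-v$.

For existence on $[0,T]$, extend the coefficients to bounded Lipschitz functions on $\mathbb R$ and make $N_i$ constant on each side of $[-f_{\max}T,f_{\max}T]$. With the nonlocal term frozen, Perron's method [11] solves the local equation. The resulting map on $C([0,T]\times\Omega)$ is a contraction in an exponentially weighted supremum norm. Comparison with $0$ and $f_{\max}t$ removes the truncation. Monotonicity and (5) also follow from comparison.

□

By comparison, $m_\psi(t)=\min u_\psi(t,\cdot)$ is superadditive and $M_\psi(t)=\max u_\psi(t,\cdot)$ is subadditive. Hence the lower and upper long-run costs exist:

$$\underline E(\psi)=\lim_{t\to\infty}\frac{m_\psi(t)}t=\sup_{t>0}\frac{m_\psi(t)}t,\qquad\overline E(\psi)=\lim_{t\to\infty}\frac{M_\psi(t)}t=\inf_{t>0}\frac{M_\psi(t)}t .$$

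The next two lemmas give estimates independent of $\psi$. Their constants depend on $G$ only through $L$.

***Lemma 2***

*Let $J\subset(0,1)$ be a compact interval. Let $w\in C(\Omega)$ satisfy $F[w]\le c$, $w\ge0$ and $\min_Jw\le c'$. Then $w$ is bounded, Lipschitz and semiconcave on $J$, with constants depending only on $c,c',J$ and the data.*

**(Proof of Lemma 2)**

Take $[y_-,y_+]\subset(0,1)$ containing $J$ in its interior. There $w''\le\beta(1+|w'|)$ for some $\beta>0$. Put $\chi(s)=(1-e^{-2\beta s})/(2\beta)$. For $y\in J$, set

$$\varphi(x)=w(y)-\Big(e^{2\beta}+\frac{w(y)}{\chi(y_+-y)}\Big)\chi(x-y),\qquad y\le x\le y_+ .$$

Then $\varphi''=2\beta|\varphi'|>\beta(1+|\varphi'|)$, so $w-\varphi$ has no interior minimum. Since $w\ge\varphi$ at both ends,

$$w(y)-w(x)\le\Big(e^{2\beta}+\frac{w(y)}{\chi(y_+-y)}\Big)\chi(x-y).\tag{6}$$

A symmetric inequality holds for $x\le y$.

For $x\ge y$ in $J$, the ratio $\chi(x-y)/\chi(y_+-y)$ is bounded by a constant less than one, and likewise on the other side. Taking $x$ to be a minimizer on $J$ therefore bounds $w(y)$. Then (6) gives the Lipschitz bound. Finally $w''\le C$ inside $J$, which is semiconcavity.

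□

***Lemma 3***

*(i) On each compact interval in $(0,1)$, the function $u_\psi(t,\cdot)-m_\psi(t)$ is bounded, Lipschitz and semiconcave, uniformly in $t\ge0$ and $\psi$.*

*(ii) For each $T$, the function $u_\psi(t,\cdot)$ is Lipschitz on $\Omega$, uniformly in $t\le T$ and $\psi$. If $\gamma_0\gamma_1>0$, one Lipschitz constant $C_0>0$ works for all $t\ge0$ and $\psi$.*

**(Proof of Lemma 3)**

(i) Write $u=u_\psi$ and $w=u(t,\cdot)-m_\psi(t)$, with $t>0$. Penalizing the time variable and using (5) gives

$$F[w]+\sum_iN_i(P_iw-w)\le f_{\max}.$$

In particular, $F[w]\le f_{\max}+\nu_1+\nu_2$.

At a minimizer $x_0$ of $w$, the zero test function gives $P_iw(x_0)\le f_{\max}/\nu_i$ for both $i$. Choose $i=1$ if $x_0\ge1/2$ and $i=2$ otherwise. All the points $S_{i,z}x_0$ then lie in a fixed compact interval $J_0\subset(0,1)$. Lemma 2 applies on every $J\supset J_0$.

(ii) Let $D$ be smooth with $1\le D'\le1/\rho$. Jumps do not increase the distance $|D(x)-D(y)|$. Put $n(t)=n_0e^{\mu t}$ with $\mu\ge0$, and

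$$\Theta(\tau)=\max_{t\le\tau,\ x,y\in\Omega}\{u(t,x)-u(t,y)-n(t)|D(x)-D(y)|\}.$$

We choose $D,n_0,\mu$ so that $\Theta\equiv0$. If $\Theta\not\equiv0$, continuity gives $\tau$ with $0<\Theta(\tau)<1$. At a maximizer we have $t>0$, $x\ne y$ and

$$(P_iu-u)(t,x)\le(P_iu-u)(t,y).$$

With $s=\operatorname{sgn}(x-y)$, the penalty near this point is $snD(x)-snD(y)$, so only time needs to be doubled. The two viscosity inequalities yield

$$\mu n|x-y|\le F[snD](x)-F[snD](y)\le\int_{x\wedge y}^{x\vee y}(nH+L_f),\tag{7}$$

where $H=(AD''+bD')'+L|(aD')'|$. For $D(x)=x$ we have $H\le L\operatorname{Lip}a$. Then (7) is impossible if $\mu=1+L\operatorname{Lip}a$ and $n_0>L_f$.

Now let $\gamma_0\gamma_1>0$, and take $\mu=0$ and $\omega=(1/\rho-1)/2$. Choose $D$ with $D''=-\omega/\delta$ on $[0,\delta]$ and $D''=\omega/\delta$ on $[1-\delta,1]$. On these strips $a+|A'|\le C\delta$, so

$$H\le C-\omega\min(\gamma_0,\gamma_1)/\delta .$$

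Fix $\delta<1/4$ so that $H\le-1$ there. Let $C_\delta$ be the Lipschitz constant from (i) on $[\delta/2,1-\delta/2]$, and take $n_0>\max\{L_f,C_\delta+2\}$. There are three cases.

- If $x$ or $y$ lies in $[\delta,1-\delta]$, moving it toward the other point increases the maximized expression.
- If they lie in opposite strips, splitting the interval at $\delta$ and $1-\delta$ gives $\Theta(\tau)\le2\Theta(\tau)-1$.
- If they lie in the same strip, (7) gives $0\le(L_f-n_0)|x-y|$.

Each case is a contradiction.

□

When $\gamma_0\gamma_1>0$, it follows that $\underline E=\overline E=:E(\psi)$ and

$$E(\psi)t-C_0\le m_\psi(t)\le E(\psi)t\le M_\psi(t)\le E(\psi)t+C_0.\tag{8}$$

***Definition 1***

*A function $V\in C([0,\infty)\times\Omega)$ is a majorant if $V_t\ge F[V]$ and $P_iV\le V$ for $i=1,2$. We write $m_V(t)=\min V(t,\cdot)$. The set $\mathcal S_c$ consists of all $w\in C(\Omega)$ with $\min w=0$, $F[w]\le c$ and $P_iw\le w$ for $i=1,2$.*

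***Lemma 4***

*(i) A continuous $w$ with $P_1w\le w$ and $P_2w\le w$ equals its minimum everywhere on $\Gamma$.*

*(ii) For every majorant $V$, the function $m_V(t)-t\max_\Gamma f$ is non-decreasing.*

*(iii) Let $V$ be a locally uniform limit of solutions $v_n$ of (1) with parameters $\psi^n\to\infty$. Then $V$ is a majorant, and $V\le W$ for every majorant $W$ with $W(0,\cdot)\ge V(0,\cdot)$.*

**(Proof of Lemma 4)**

(i) The set of minimizers is closed and invariant under all jump maps.

(ii) By (i), a function $\varphi(t)$ touching $m_V$ from below also touches $V$ from below at every $x\in\Gamma$. Hence $\varphi'\ge\max_\Gamma f$.

(iii) Since $N_i\ge-\nu_i/\psi_i$, stability gives $V_t\ge F[V]$. Suppose that $P_iV-V\ge2\varepsilon>0$ on a closed interior disc. Adding a fixed steep paraboloid to $v_n$ produces an interior minimum on that disc. The supersolution inequality there bounds $N_i(\varepsilon)$ independently of large $n$, which is false. Thus $V$ is a majorant.

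Every majorant $W$ is a supersolution of (1). Hence $v_n\le W+o(1)$ by comparison.

□

### 3.2 Limit problem

***Theorem 1***

*As $\psi\to\infty$, $u_\psi$ increases locally uniformly to the least majorant $U$ with $U(0,\cdot)\ge0$. Moreover, uniformly in $x$,*

$$\frac{u_\psi(t,x)}t\longrightarrow E_\infty:=\inf\{c:\mathcal S_c\ne\emptyset\}\qquad\text{as }\min(t,\psi_1,\psi_2)\to\infty.\tag{9}$$

*In particular, $\underline E(\psi)$ and $\overline E(\psi)$ increase to $E_\infty$.*

**(Proof of Theorem 1)**

The first assertion follows from Lemmas 1, 3(ii) and 4(iii).

Put $M_U(t)=\max U(t,\cdot)$. We show that $M_U-m_U=o(t)$. By Lemma 3(i), $U-m_U\le C_\delta$ on $[\delta,1-\delta]$. Set

$$k(t)=m_U(t)+C_\delta+1+L_f\delta t .$$

Outside $[\delta,1-\delta]$ we have $f\le\max_\Gamma f+L_f\delta$, so Lemma 4(ii) gives $k_t\ge F[k]$ there. Inside that interval $U<k$. Hence $\min(U,k)$ is a majorant, and minimality gives $U\le k$. Since $\delta$ is arbitrary, the claim follows.

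Super- and subadditivity pass to the limit. Therefore $m_U(t)/t$ and $M_U(t)/t$ have a common limit $c_*$, and $m_U(t)\le c_*t$. For every $t_0>0$,

$$\lfloor t/t_0\rfloor\,m_\psi(t_0)\le u_\psi(t,x)\le M_U(t).$$

Let $t,\psi\to\infty$ and then $t_0\to\infty$. This proves the joint convergence to $c_*$.

If $w\in\mathcal S_c$, then $U\le w+ct$, so $c_*\le c$. Conversely, let $c>c_*$, choose $T$ with $M_U(T)<cT$, and set

$$w(x)=\min_{0\le t\le T}\{U(t,x)-ct\}.$$

Clearly $P_iw\le w$. The minimum is never attained at $t=0$. Thus, if $\varphi$ touches $w$ from below, then $\varphi+ct$ touches $U$ from below at a time in $(0,T]$. This gives $F[w]\le c$, so $w-\min w\in\mathcal S_c$. Hence $c_*=E_\infty$.

□

### 3.3 Criterion for inaction

The following theorem answers the question posed in the introduction.

***Theorem 2***

*(A) Suppose $\max_\Gamma f=f_{\max}$. Then $E_\infty=f_{\max}$, and $a\,\partial_xu_\psi\to0$ in $L^\infty((0,T)\times\Omega)$ for every finite $T$. If $h(0)=0$ and $h(q)\ge\eta q$ with $\eta>0$, then $q^*=0$ a.e. in $(0,T)\times\Omega$ for all large $\psi$. When $\gamma_0\gamma_1>0$, these statements hold with $T=\infty$.*

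*(B) Suppose $\max_\Gamma f<f_{\max}$. Then $E_\infty<f_{\max}$. There are $\eta_0,T_0>0$, depending on $G$ only through $L$, such that for all large $\psi$ the set $\{a\,\partial_xu_\psi>\eta_0\}$ has positive measure in $(0,T_0)\times\Omega$. When $\gamma_0\gamma_1>0$, it has positive measure in every window $(t,t+T_0)\times\Omega$. If $r(q)=r_0-q$ and $h(q)=\eta q$ with $0\le\eta\le\eta_0$, then $q^*=q_{\max}$ on this set.*

**(Proof of Theorem 2)**

Both parts use one barrier. For $\delta>0$, choose $\beta>0$ with $\beta A\ge|b|+La+1$ on the compact set $\{d\ge\delta\}\subset(0,1)$. Then $v=1-e^{-\beta d}$ satisfies

$$Av''+bv'+La|v'|\le-\mu\quad\text{on }\{d\ge\delta\},\qquad\mu=\beta e^{-\beta}.\tag{10}$$

At the midpoint of a gap, $v$ is the minimum of two smooth functions satisfying this inequality, so (10) holds there too. By (3), every continuous non-decreasing function $w$ of $d$ satisfies $P_iw\le w$.

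(A) Lemma 4(ii) and (5) give $U=f_{\max}t$. Thus $E_\infty=f_{\max}$, and for finite $T$,

$$\sup_{t<T}\operatorname{osc}u_\psi(t,\cdot)\to0.\tag{11}$$

We extend (11) to $T=\infty$ when $\gamma_0\gamma_1>0$. Take any $\psi^n\to\infty$ and $t_n\ge0$. By Lemma 3(ii) and (5), along a subsequence,

$$u_{\psi^n}(t_n+t,x)-m_{\psi^n}(t_n)\to V(t,x)\quad\text{locally uniformly.}\tag{12}$$

Lemma 4 and (5) give $f_{\max}t\le V\le f_{\max}t+C_0d$.

Given $\varepsilon>0$, take $\delta=\varepsilon/C_0$ in (10) and set

$$W=f_{\max}t+\varepsilon+C_0e^{-\mu t/2}(1+v).$$

Then $P_iW\le W$, and $W_t\ge F[W]$ on $\{d\ge\delta\}$. Also $V<W$ on $\{d\le\delta\}$ and at $t=0$. Hence $\min(V,W)$ is a majorant, and Lemma 4(iii) gives $V\le W$.

It follows that $\operatorname{osc}V(T_\varepsilon,\cdot)\le2\varepsilon$, where $T_\varepsilon$ does not depend on the sequences. Therefore

$$\limsup_{\psi\to\infty}\ \sup_{t\ge T_\varepsilon}\operatorname{osc}u_\psi(t,\cdot)\le2\varepsilon .$$

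Together with the finite-horizon case, this proves (11) for $T=\infty$.

On an interior compact interval, uniform semiconcavity gives $|\partial_xu_\psi|\le s^{-1}\operatorname{osc}u_\psi+Cs$ for all small $s>0$. So the gradient tends to zero uniformly there. Near the endpoints, $a$ is small and the gradient is uniformly bounded. Thus $a\,\partial_xu_\psi\to0$. Finally, zero is the only minimizer in (2) once $|a\,\partial_xu_\psi|\operatorname{Lip}r<\eta$.

(B) Choose $\delta,\varepsilon_1>0$ with $f\le f_{\max}-\varepsilon_1$ on $\{d\le2\delta\}$. Let $\chi$ be smooth and non-decreasing, zero on $[0,\delta]$, and equal to $1-e^{-\beta s}$ for $s\ge2\delta$. For $w=\varepsilon\chi(d)$,

$$F[w]\le f_{\max}-\varepsilon_1+C\varepsilon\ \text{ on }\{d\le2\delta\},\qquad F[w]\le f_{\max}-\varepsilon\mu\ \text{ on }\{d>2\delta\}.$$

A small $\varepsilon$ gives $E_\infty\le f_{\max}-\varepsilon_0$, where $\varepsilon_0>0$ depends on $G$ only through $L$.

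Suppose the gradient assertion fails for a pair $\eta_0,T_0$. Then there is a limit $V$ as in (12) with $aV_x\le\eta_0$ for $t\le T_0$, where $t_n=0$ unless $\gamma_0\gamma_1>0$. By $m_U(t)\le E_\infty t$, or by (8),

$$m_V(T_0)\le(f_{\max}-\varepsilon_0)T_0+C_1,\tag{13}$$

with $C_1=0$ or $C_1=C_0$, respectively.

A maximizer $x_*$ of $f$ lies in a gap $(y_-,y_+)$. Since $V(t,y_-)=m_V(t)$, on this gap

$$0\le V-m_V\le C_2\eta_0,\qquad C_2=\int_{y_-}^{y_+}\frac{\mathrm dx}{a(x)}.$$

Take $J=[x_*-s,x_*+s]$ inside the gap with $f\ge f_{\max}-\varepsilon_0/4$ on $J$. Put $\varphi=-2C_2\eta_0(x-x_*)^2/s^2$, and fix $\eta_0$ so small that $F[\varphi]\ge f_{\max}-\varepsilon_0/2$ on $J$.

The minimum of $V(t,\cdot)-\varphi$ over $J$ lies between $m_V(t)$ and $m_V(t)+C_2\eta_0$, and it is attained in the interior. By the supersolution inequality, it grows in $t$ at rate at least $f_{\max}-\varepsilon_0/2$. With (13) this gives

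$$\varepsilon_0T_0/2\le C_1+C_2\eta_0,$$

which is false for large $T_0$. The last assertion follows from (2).

□

Theorem 2 and (4) give a condition on the jump laws alone.

***Corollary 1***

*Case (A) holds for every non-negative Lipschitz $f$ if and only if $\min Z_1+\min Z_2\le1$.*

### 3.4 Value of the limiting cost

For $x\in(0,1)$, let $\phi_{x,c}\in C^2(0,1)$ solve

$$F[\phi]=c,\qquad\phi(x)=\phi'(x)=0.$$

This is a first-order equation for $\phi'$, globally Lipschitz in $\phi'$ over each compact subinterval. For $y\ne x$, the value $\phi_{x,c}(y)$ is continuous and strictly increasing in $c$. Define the index

$$I(x)=\min\{c:\phi_{x,c}\ge0\text{ on }(0,1)\}\in[f(x),f_{\max}].$$

It does not involve the jumps.

***Remark 2***

If $G$ is linear, let $s$ be the scale function of the diffusion and $\mathfrak m=1/(As')$ its speed density. Integrating twice gives

$$I(x)=\sup_{y\ne x}\frac{\int_x^y(s(y)-s(\xi))f(\xi)\mathfrak m(\xi)\,\mathrm d\xi}{\int_x^y(s(y)-s(\xi))\mathfrak m(\xi)\,\mathrm d\xi}.$$

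The quotient is the mean disutility of the diffusion reflected at $x$ and restarted there on reaching $y$. Thus $I$ is an undiscounted Gittins-type index [8, 9].

Nature may also jump from one gap into another. To account for this, let $e_n$ be the infimum of those $c$ for which there are continuous functions $0\le w_1\le\dots\le w_n$ with

$$w_k=0\text{ on }\Gamma,\qquad F[w_k]\le c\quad(k\le n),\qquad w_{k+1}\ge\max_iP_iw_k\quad(k<n).\tag{14}$$

These are $n$ successive obstacle problems for the local operator $F$.

***Theorem 3***

*(i) We have $e_1=\sup_{\Gamma\cap(0,1)}I$ and*

$$e_n\le E_\infty\le\max\Big\{e_n,\max_{R_n}f\Big\}\le e_n+L_f\rho^n.\tag{15}$$

*Moreover, $E_\infty=e_n$ for all sufficiently large $n$.*

*(ii) If $z_1+z_2>1$ and $\max_{R_1}f=\max_\Gamma f$, then*

$$E_\infty=\max\Big\{\max_\Gamma f,\ I(1-z_1),\ I(z_2)\Big\}.\tag{16}$$

The condition on $f$ in (ii) always holds when $\Gamma=R_1$. It also holds when $f$ is unimodal with its peak in the central gap, and then the first entry in (16) can be dropped.

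**(Proof of Theorem 3)**

*Lower bound.* Let $w\ge0$ satisfy $F[w]\le c$ and vanish at $x\in(0,1)$. By Lemma 2, $w$ is locally semiconcave. Hence $w'(x\pm)=0$, the singular part of $w''$ is non-positive, and $F[w]\le c$ holds almost everywhere.

For $\Delta=w'-\phi_{x,c}'$ we get $\mathrm d\Delta\le k\Delta\,\mathrm dy$ as measures, with $k$ locally bounded. Thus $\Delta e^{-\int k}$ is non-increasing and vanishes at $x$. Integrating on either side of $x$ gives $0\le w\le\phi_{x,c}$, so $I(x)\le c$.

By Lemma 4(i), every $w\in\mathcal S_c$ gives a constant sequence satisfying (14). Consequently,

$$\max_\Gamma f\le\sup_{\Gamma\cap(0,1)}I\le e_1\le e_n\le E_\infty.\tag{17}$$

*Filling the gaps.* Select finitely many gaps $(y_-,y_+)$ with $I(y_\pm)\le c$, and suppose $f\le c$ outside them. Set

$$w=\min\{\phi_{y_-,c},\phi_{y_+,c}\}\ \text{ on each selected gap},\qquad w=0\ \text{ elsewhere.}\tag{18}$$

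Then $w$ is continuous and non-negative, and $F[w]\le c$ away from the endpoints. Near an endpoint $y$ we have $w\le\phi_{y,c}$, with equality at $y$. A test function from below therefore touches $\phi_{y,c}$, and $F[w]\le c$ holds at $y$ too.

If $c>\sup_{\Gamma\cap(0,1)}I$, only finitely many gaps meet $\{f>c\}$. Selecting them proves the formula for $e_1$.

For (ii), let $c$ be the right-hand side of (16) and select only the central gap. No jump lands there, so $P_iw=0$ and $w\in\mathcal S_c$. With (17), this proves (16).

*Upper bound.* Take $w_1,\dots,w_n$ satisfying (14) with $c\ge\max_{R_n}f$, and put $w_0=0$. Define

$$w=w_{n+1-k}\ \text{ on }R_{k-1}\setminus R_k\quad(1\le k\le n),\qquad w=0\ \text{ on }R_n .$$

Each gap is contained in $R_k$ or disjoint from it, because $R_k$ is a union of intervals with endpoints in $\Gamma$. So $w$ is continuous and satisfies $F[w]\le c$ on each gap. Both properties extend to $\Gamma$, since $0\le w\le w_n$ with equality on $\Gamma$.

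Jumps map $R_{k-1}$ into $R_k$, where $w\le w_{n-k}$. Hence on $R_{k-1}\setminus R_k$,

$$P_iw\le P_iw_{n-k}\le w_{n+1-k}=w,$$

while $P_iw=0$ on $R_n$. Thus $w\in\mathcal S_c$. Together with (17) and $\max_{R_n}f\le\max_\Gamma f+L_f\rho^n$, this proves (15).

If $E_\infty=\max_\Gamma f$, then (17) gives $E_\infty=e_n$ for every $n$. Otherwise $\max_{R_n}f<E_\infty$ for large $n$, and (15) gives the equality.

□

Intervention can therefore keep a positive value per unit time even in the limit.

***Corollary 2***

*Let $z_1+z_2>1$, and let $f\not\equiv0$ vanish outside the central gap. Let $q_{\max}>0$, $r(q)=r_0-q$ and $h(q)=\eta q$. Denote by $E_\infty^0$ the limit (9) for $Q=\{0\}$. Then $E_\infty<E_\infty^0$ for all sufficiently small $\eta>0$.*

**(Proof of Corollary 2)**

A superscript $0$ refers to $Q=\{0\}$. Put $c_0=E_\infty^0$. Since $f\not\equiv0$, the function $\phi^0_{\xi_1,0}$ takes negative values, so $c_0>0$. By (17), $\phi_j^0:=\phi^0_{\xi_j,c_0}\ge0$ for $j=1,2$. Also $(\phi_j^0)''(\xi_j)>0$.

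Let $\phi_j=\phi_{\xi_j,c_0}$. Since $G(p)=G^0(p)-q_{\max}(p-\eta)^+$, the difference $\Delta=\phi_j'-(\phi_j^0)'$ solves

$$A\Delta'+k\Delta=q_{\max}\big(a(\phi_j^0)'-\eta\big)^+,\qquad\Delta(\xi_j)=0,$$

with $k$ locally bounded. Hence $\phi_j(y)\ge\phi_j^0(y)$. The inequality is strict if $a(\phi_j^0)'>\eta$ somewhere between $\xi_j$ and $y$.

If $\phi_j^0$ has another zero in $[\xi_1,\xi_2]$, its slope is positive somewhere between $\xi_j$ and the nearest such zero. Thus, for small $\eta$, we have $\phi_j>0$ on $[\xi_1,\xi_2]\setminus\{\xi_j\}$ and $\phi_j''(\xi_j)>0$.

By continuous dependence in $C^2$, both properties persist for some $c\in(0,c_0)$. Construction (18) uses non-negativity of $\phi_{\xi_j,c}$ only on the gap and near $\xi_j$. It therefore gives an element of $\mathcal S_c$.

□

### 3.5 Rate of convergence

In this subsection $\psi_1=\psi_2$, and $\psi$ denotes their common value.

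***Assumption 2***

*Each $g_i$ has a Lipschitz density on $\mathbb R$, also written $g_i$. The function $f$ has a unique maximizer $x_*\in(0,1)$, and*

$$f(x)=f_{\max}-\kappa|x-x_*|^\alpha+o(|x-x_*|^\alpha),\qquad\kappa>0,\ \alpha\ge1.$$

*Moreover, $x_*=S_{i,z}(x)$ for some $i$, some $x\in\Gamma\cap(0,1)$ and some $z$ with $g_i(z)>0$.*

The points satisfying the last condition form an open dense subset of $\Gamma$. The transition densities of the jumps are

$$k_1(x,y)=\frac{\mathbf 1_{x>y}}x\,g_1\Big(1-\frac yx\Big),\qquad k_2(x,y)=\frac{\mathbf 1_{x<y}}{1-x}\,g_2\Big(\frac{y-x}{1-x}\Big).$$

They are jointly Lipschitz for $x\in\Omega$ and $y$ near $x_*$. The constant $\Pi$ below is the largest average landing density at $x_*$ obtainable by choosing the type of each jump.

***Lemma 5***

*Under Assumption 2, there is a unique $\Pi\in\mathbb R$ for which*

$$\Pi+v=\max_{i=1,2}\{k_i(\cdot,x_*)+P_iv\}\tag{19}$$

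*has a solution $v\in C(\Omega)$. Moreover, $\Pi>0$.*

**(Proof of Lemma 5)**

For $0<\vartheta<1$, the contraction $v\mapsto\max_i\{k_i(\cdot,x_*)+\vartheta P_iv\}$ preserves the Lipschitz bound $\max_i\operatorname{Lip}k_i(\cdot,x_*)/(1-\rho)$. Its fixed point $v_\vartheta$ has $(1-\vartheta)v_\vartheta$ non-negative and uniformly bounded. Letting $\vartheta\uparrow1$ along a subsequence in $v_\vartheta-v_\vartheta(0)$ gives (19) with $\Pi\ge0$. Uniqueness follows by evaluating at the extrema of the difference of two solutions.

If $\Pi=0$, then $P_iv\le v$, so $v$ is constant on $\Gamma$ by Lemma 4(i). Then (19) forces $k_i(\cdot,x_*)=0$ on $\Gamma$ for both $i$, contrary to Assumption 2.

□

***Theorem 4***

*Under Assumption 2, both $E=\underline E(\psi)$ and $E=\overline E(\psi)$ satisfy*

$$f_{\max}-E\sim\frac{\kappa}{\alpha+1}\left(\frac{3(\alpha+1)(\alpha+3)A(x_*)}{2\alpha\kappa\Pi}\,\frac{\ln\psi}{\psi}\right)^{\alpha/(\alpha+3)}\qquad(\psi\to\infty).\tag{20}$$

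**(Proof of Theorem 4)**

Write $\mathcal H[W]=F[W]+\sum_iN_i(P_iW-W)$. By comparison, $\mathcal H[W]\ge c$ implies $\underline E\ge c$, and $\mathcal H[W]\le c$ implies $\overline E\le c$. Our functions $W$ are $C^1$ and piecewise $C^2$, so it suffices to check these inequalities on each piece.

*Local corrector.* Let $\Psi=0$ outside $[-1,1]$, and

$$\Psi(y)=\frac{2|y|^{\alpha+2}-(\alpha+2)y^2+\alpha}{2(\alpha+1)(\alpha+2)},\qquad|y|\le1 .$$

Then $\Psi\in C^1(\mathbb R)$, $\Psi\ge0$, and $\Psi''=|y|^\alpha-1/(\alpha+1)$ on $(-1,1)$. Set

$$\Psi_\varepsilon(x)=\frac{\kappa\varepsilon^{\alpha+2}}{A(x_*)}\Psi\Big(\frac{x-x_*}\varepsilon\Big),\qquad\mu=\int\Psi_\varepsilon=\frac{2\alpha\kappa\,\varepsilon^{\alpha+3}}{3(\alpha+1)(\alpha+3)A(x_*)}.\tag{21}$$

For any fixed $w\in C^2(\Omega)$, the derivative of $\Psi_\varepsilon+\mu w$ is $O(\varepsilon^{\alpha+1})$. Hence, uniformly as $\varepsilon\to0$,

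$$F[\Psi_\varepsilon+\mu w]=\begin{cases}f_{\max}-\dfrac{\kappa\varepsilon^\alpha}{\alpha+1}+o(\varepsilon^\alpha),&|x-x_*|<\varepsilon,\\[2mm]f(x)+O(\varepsilon^{\alpha+3}),&|x-x_*|>\varepsilon.\end{cases}\tag{22}$$

Fix $0<\tau<\Pi/4$. Choose $\tilde v\in C^2(\Omega)$ within $\tau/2$ of a solution of (19). For small $\varepsilon$,

$$\Big|\max_i\{k_i(\cdot,x_*)+P_i\tilde v-\tilde v\}-\Pi\Big|\le\tau,\qquad|P_i\Psi_\varepsilon-\mu k_i(\cdot,x_*)|\le\tau\mu.\tag{23}$$

*Lower bound.* Choose $\varepsilon$ so that $\mu=\ln\psi/((\Pi-3\tau)\psi)$, and put $W=\Psi_\varepsilon+\mu\tilde v$. For $|x-x_*|\ge\varepsilon$, (23) gives

$$\psi\max_i(P_iW-W)\ge\frac{\Pi-2\tau}{\Pi-3\tau}\ln\psi .$$

The factor exceeds one, so $\mathcal H[W]\to+\infty$ uniformly there. For $|x-x_*|<\varepsilon$, the nonlocal sum is at least $-(\nu_1+\nu_2)/\psi=o(\varepsilon^\alpha)$. By (22),

$$\underline E\ge f_{\max}-\frac{\kappa\varepsilon^\alpha}{\alpha+1}+o(\varepsilon^\alpha).\tag{24}$$

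*Upper bound.* Take a smooth $0\le\zeta\le1$ equal to one for $|x-x_*|\le\delta$ and to zero for $|x-x_*|\ge2\delta$. Since the densities are bounded near $x_*$, we can fix $\delta$ so that $(\Pi+3\tau)P_i\zeta\le\tau$. We also require $f\le f_{\max}-\frac34\kappa|x-x_*|^\alpha$ for $|x-x_*|\le\delta$.

Now choose $\varepsilon$ so that $\mu=\ln\psi/((\Pi+4\tau)\psi)$, and put

$$W=\Psi_\varepsilon+\mu\big(\tilde v+(\Pi+3\tau)\zeta\big).$$

By (23),

$$\psi(P_iW-W)\le\frac{\Pi+3\tau}{\Pi+4\tau}(1-\zeta)\ln\psi .$$

Thus the nonlocal sum is at most $o(1)$ everywhere, and it is non-positive for $|x-x_*|\le\delta$.

For $|x-x_*|\ge\delta$, the function $f$ stays a fixed amount below $f_{\max}$. For $\varepsilon<|x-x_*|\le\delta$, we have $f\le f_{\max}-\frac34\kappa\varepsilon^\alpha$, and $\frac34>\frac1{\alpha+1}$. Using (22) in all three regions gives

$$\overline E\le f_{\max}-\frac{\kappa\varepsilon^\alpha}{\alpha+1}+o(\varepsilon^\alpha).\tag{25}$$

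Express $\varepsilon$ through (21) in (24) and (25), let $\psi\to\infty$, and then let $\tau\to0$. This proves (20).

□

***Remark 3***

The leading term does not depend on the nominal intensities, the drift, the control or $\psi_0$. The exponent has a simple interpretation. The population leaves an $\varepsilon$-neighborhood of the peak after a time of order $\varepsilon^2$. Returning takes of order $1/\varepsilon$ jumps, each costing about $\ln\psi/\psi$. Nature balances $\varepsilon^{-3}\ln\psi/\psi$ against the loss $\varepsilon^\alpha$.

### 3.6 Examples

#### 3.6.1 Disutility maximized at the boundary

Section 3.4 of [2] uses $f(x)=|2x-1|$, and its controlled example has $r(q)=1-q$ and $h(q)=0.1q$. Since $0,1\in\Gamma$, Theorem 2(A) applies for all admissible jump laws. This proves the two numerical observations of [2] as far as jump ambiguity is concerned.

#### 3.6.2 Disutility maximized in the central gap

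Let $a=x(1-x)$, $b=0$, $G=0$ and $z_1=z_2=z>1/2$. Let $f$ be symmetric about $1/2$ and non-decreasing on $[0,1/2]$. Then

$$E_\infty=\int_{1-z}^zfa^{-2}\,\mathrm dx\Big/\int_{1-z}^za^{-2}\,\mathrm dx .$$

Indeed, let $c$ be this quotient and $\phi=\phi_{1-z,c}$. Then $\phi'(1/2)=0$, so $\phi$ is symmetric and equals $\phi_{z,c}$. It is non-decreasing on $[1-z,1/2]$ and convex on each side of the gap, hence non-negative. It vanishes at both ends of the gap, so $I(1-z)=I(z)=c$, and (16) applies.

For $f=16x^2(1-x)^2$ and $z=2/3$, we obtain $E_\infty=16/(9+12\ln2)\approx0.924$, whereas $f_{\max}=1$.

## 4. Conclusions

Strong aversion to intensity ambiguity drives the long-run cost to the maximum disutility exactly when that maximum is attained on the attractor of the jumps. In that case an intervention with at least linear cost is eventually abandoned. In the other case cheap linear intervention persists, and under the hypotheses of Corollary 2 it lowers the limiting cost. The diffusion can reach every interior state, but nature cannot hold the population at a state inside a gap.

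Some questions remain open. When $\gamma_0\gamma_1=0$, our threshold for inaction may depend on the horizon. Theorem 4 does not cover singular jump laws, maxima at $0$ or $1$, or case (B). We have also kept the Brownian ambiguity fixed, and have not treated the limit in which only one jump parameter diverges.

**References**

[1] Hansen, L. P., & Sargent, T. J. (2001). Robust control and model uncertainty. American Economic Review, 91(2), 60-66.

[2] Yoshioka, H., & Tsujimura, M. (2020). A generalized stochastic control problem of bounded noise process under ambiguity arising in biological management. arXiv:2007.01457.

[3] Cohen, A., Hening, A., & Sun, C. (2021). Optimal ergodic harvesting under ambiguity. arXiv:2104.10626.

[4] Yoshioka, H., Tsujimura, M., & Yaegashi, Y. (2020). Analytical and numerical solutions to ergodic control problems arising in environmental management. arXiv:2012.14087.

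[5] Azze, A., D'Auria, B., & Ferrari, G. (2026). Robust ergodic control of jump-diffusion systems under drift and intensity uncertainty. arXiv:2605.24646.

[6] Kharroubi, I., Ma, J., Pham, H., & Zhang, J. (2010). Backward SDEs with constrained jumps and quasi-variational inequalities. Annals of Probability, 38(2), 794-840.

[7] Hutchinson, J. E. (1981). Fractals and self similarity. Indiana University Mathematics Journal, 30(5), 713-747.

[8] Karatzas, I. (1984). Gittins indices in the dynamic allocation problem for diffusion processes. Annals of Probability, 12(1), 173-192.

[9] Katehakis, M. N., & Veinott, A. F. (1987). The multi-armed bandit problem: decomposition and computation. Mathematics of Operations Research, 12(2), 262-268.

[10] Altarovici, A., Muhle-Karbe, J., & Soner, H. M. (2015). Asymptotics for fixed transaction costs. Finance and Stochastics, 19(2), 363-414.

[11] Crandall, M. G., Ishii, H., & Lions, P. L. (1992). User's guide to viscosity solutions of second order partial differential equations. Bulletin of the American Mathematical Society, 27(1), 1-67.
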